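# The Sharp Rate of a Descent Modified HS Conjugate Gradient Method with the Armijo Line Search on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Zhang, Ye and Chen proved, without a rate, that their descent modified HS method with the standard Armijo line search converges on uniformly convex functions. We determine the worst-case rate. Let $L\ge1$ be a Lipschitz constant of the gradient, $\mu$ the modulus of convexity and $\kappa=L/\mu$. We prove that the error in the function value is halved every $O(\kappa\log 2\kappa)$ iterations. For a function that is only convex, with a Lipschitz gradient and a bounded level set, the error after $k$ iterations is $O(\log k/k)$. Neither bound needs a curvature condition or a restart strategy. For every backtracking factor and every Armijo constant below $1/2$, examples in three variables show that both worst-case orders are exact for the untruncated method. It is therefore slower than steepest descent, in the worst case, by precisely a logarithmic factor.

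**Keywords:** HS method, Armijo line search, worst-case complexity

**AMS subject classification:** 90C25, 90C60, 65K05

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ has a continuous gradient $g$. Starting from $d_0=-g_0$, a conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .$$
Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given $\delta,\rho\in(0,1)$, the standard Armijo line search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k. \tag{1.1}$$

Dai and Liao [6] introduced the parameters
$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\vartheta_k\frac{g_{k+1}^Ts_k}{d_k^Ty_k}. \tag{1.2}$$
The choice $\vartheta_k=0$ is the Hestenes–Stiefel (HS) method [10]. Hager and Zhang [9] took $\vartheta_k=2\|y_k\|^2/s_k^Ty_k$, and Dai and Kou [5] recommended $\vartheta_k=\|y_k\|^2/s_k^Ty_k$. Both choices give sufficient descent under any line search. Motivated by the improved Perry direction of [17], Chen, Zhang, Ye and Chen [3] proposed the *modified HS method*
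$$\vartheta_k=2\frac{\|y_k\|^2}{s_k^Ty_k}+\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{1.3}$$
Their Theorem 3.1 states that $g_k\to0$ on uniformly convex functions, even with the Armijo search. For nonconvex functions they proved $\liminf\|g_k\|=0$ under the Wolfe conditions and the truncation
$$\beta_k^+=\max\Big\{\beta_k,\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad 0\le\eta<1. \tag{1.4}$$

Much less is known about rates. With exact line searches, all the methods (1.2) coincide with the Polak–Ribière–Polyak method. For that case Das Gupta, Freund, Sun and Taylor [7] proved a bound of $O(\kappa^2)$ iterations per halving of the error, where $\kappa$ is the condition number. They also computed examples of up to four iterations on which the method is no better than steepest descent. The complexity bounds in [2, 12, 14] concern algorithms with restarts or other safeguards. Lower bounds of order $\kappa$ for certain exact subspace methods appear in [13]. We know of no sharp rate for (1.3), or for the methods of [5, 9], under (1.1) alone.

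This paper sharpens Theorem 3.1 of [3] to an exact order and removes its uniform convexity hypothesis. Assume that the level set is bounded and that the gradient is Lipschitz near it, with constant $L\ge1$.

- If $f$ is uniformly convex, the error is halved every $O(\kappa\log2\kappa)$ iterations (Theorem 3.1).
- If $f$ is convex, the error is $O(\log k/k)$ and $g_k\to0$ (Theorem 3.2).
- If $\delta<1/2$, neither worst-case order can be improved for the untruncated method (1.3), even in $\mathbb R^3$ (Theorem 4.1 and Corollary 4.1).

The upper bounds also cover the two choices from [5, 9] and the truncation (1.4). We make no new claim for nonconvex functions.

The difficulty is that an Armijo step may stop before the slope has changed appreciably. We handle this by carrying the information in a *rejected* trial point from one search line to the next. For the lower bound we prescribe a cycle of iterates and then fit a function to it. That strategy goes back to Powell [15] and was used in [4, 8]. The reversal of the direction by a negative $\beta_k$ also occurs in [15].

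Section 2 proves an angle estimate. Section 3 contains the upper bounds, Section 4 the worst-case example, and Section 5 our conclusions.

## 2. The modified HS method and an angle estimate

Put
$$u_k=\frac{d_k}{\|d_k\|},\quad a_k=-g_k^Tu_k,\quad t_k=\|s_k\|,\quad D_k=a_kt_k,\quad \chi_k=\frac{\|y_k\|}{|u_k^Ty_k|}\ge1 .$$
We consider the directions
$$d_{k+1}=-g_{k+1}+b_ku_k,\qquad b_k=\frac{g_{k+1}^Ty_k}{u_k^Ty_k}-\omega_k\chi_k^2\,g_{k+1}^Tu_k,\qquad 1\le\omega_k\le3. \tag{2.1}$$
The modified HS method has $\omega_k=2+\chi_k^{-2}$. The choices of [9] and [5] have $\omega_k=2$ and $\omega_k=1$.

The truncation (1.4) replaces $b_k$ by $\max\{b_k,\eta g_{k+1}^Tu_k\}$. When it is not used, we read $\eta=0$ in all constants. For the functions of Section 3, $u_k^Ty_k$ vanishes only if $y_k=0$, and we then set $b_k=0$ and $\chi_k=1$.

Call step $k$ *exceptional* if $y_k=0$ or the truncation is active. In that case $\|d_{k+1}\|\le\|g_{k+1}\|$ and $-g_{k+1}^Td_{k+1}\ge(1-\eta)\|g_{k+1}\|^2$, so
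$$a_{k+1}\ge(1-\eta)\|g_{k+1}\|. \tag{2.2}$$
The method stops at a zero gradient, so we only consider indices with $g_k\ne0$.

The first inequality below is the known sufficient descent property [3, 5, 9].

**Lemma 2.1.** *Let $c_0=(1-\eta)/8$. Then*
$$-g_{k+1}^Td_{k+1}\ge c_0\|g_{k+1}\|^2,\qquad a_{k+1}\ge c_0\Big(\frac{\|g_{k+1}\|}{\chi_k}+|g_{k+1}^Tu_k|\Big). \tag{2.3}$$
*At a nonexceptional step, the first inequality holds with the constant $3/4$.*

*Proof.* Exceptional steps are covered by the discussion above. At any other step let $G=\|g_{k+1}\|$, $\omega=\omega_k$ and $z=\chi_k|g_{k+1}^Tu_k|/G$. From (2.1),
$$-g_{k+1}^Td_{k+1}\ge G^2(1-z+\omega z^2)\ge\tfrac34G^2,\qquad \|d_{k+1}\|\le G\chi_k(2+\omega z).$$
Since $(10+\omega)^2\le168\,\omega$ on $[1,3]$, we have
$$8(1-z+\omega z^2)-(1+z)(2+\omega z)=6-(10+\omega)z+7\omega z^2\ge0 .$$
Hence $a_{k+1}\ge G(1+z)/(8\chi_k)$. □

## 3. Convergence analysis

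In this section the directions are given by (2.1), with or without truncation, and $\alpha_k$ by the Armijo search. The letter $C$ denotes positive constants that depend only on $\delta,\rho,\eta$.

**Assumption 3.1.**

(1) The function $f$ is convex, and $\Theta=\{x:f(x)\le f(x_0)\}$ is bounded.

(2) The gradient is Lipschitz with constant $L\ge1$ on a neighbourhood of $\Theta$.

Any Lipschitz constant can be enlarged so that $L\ge1$. This normalization reflects the first trial stepsize $1$. Let $x^*$ be a minimizer and $e_k=f_k-f(x^*)$. By (1.1), $f_k-f_{k+1}\ge\delta D_k$.

**Lemma 3.1.** *Under Assumption 3.1,*
$$\|y_k\|^2\le L\,s_k^Ty_k. \tag{3.1}$$
*The numbers $t\ge0$ with $f(x_k+tu_k)\le f_k-\delta a_kt$ form a bounded interval $[0,T_k]$, and equality holds at $T_k$. Moreover $T_k\ge2(1-\delta)a_k/L$. If $\alpha_k<1$, then $\rho T_k<t_k\le T_k$.*

*Proof.* The segment $[x_k,x_{k+1}]$ lies in $\Theta$. For $f\in C^2$ we have $y_k=Hs_k$ with a symmetric matrix $0\preceq H\preceq LI$, which gives (3.1). The general case follows by mollification.

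The function $t\mapsto f(x_k+tu_k)-f_k+\delta a_kt$ is convex, starts at $0$ with negative slope, and tends to $+\infty$. This defines $T_k$. The corresponding segment lies in $\Theta$, so $0\le-(1-\delta)a_kT_k+LT_k^2/2$. If $\alpha_k<1$, the length $t_k/\rho$ was rejected. □

The next lemma is the main step. It shows that an iteration with little progress either steepens the slope or shortens the next acceptance interval.

**Lemma 3.2.** *There are $\gamma,\zeta\in(0,1)$, depending only on $\delta,\rho,\eta$, with the following property. Let Assumption 3.1 hold, let $\|g_k\|,\|g_{k+1}\|\ge\epsilon>0$, and put $E_k=LD_k/\epsilon^2$. Then*
$$a_{k+1}\ge\tfrac12c_0\,a_k\min\{1,E_k^{-1/2}\}. \tag{3.2}$$
*If $E_k\le\gamma$, then $\alpha_k<1$, $a_k\le\epsilon/2$, $a_{k+1}\ge a_k$, and*
$$a_{k+1}\ge(1+\zeta)a_k\qquad\text{or}\qquad T_{k+1}\le(1-\rho/2)T_k. \tag{3.3}$$

*Proof.* We omit the index $k$ and write $G=\|g_{k+1}\|$ and $u^Ty=\tau a$. Then $\tau\ge0$ and $g_{k+1}^Tu=-(1-\tau)a$. For $\tau>0$, (3.1) gives
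$$\chi^2\le\frac{Lt}{\tau a}\le\frac{EG^2}{\tau a^2}. \tag{3.4}$$
If $\tau\le1/2$, then $|g_{k+1}^Tu|\ge a/2$. Otherwise $G/\chi\ge a/\sqrt{2E}$. In both cases (3.2) follows from (2.3).

Now let $\zeta=\delta(1-\delta)\rho^2/100$ and $E\le\gamma\le c_0^2\zeta/4$. A unit stepsize would give $E\ge c_0$, so $\alpha_k<1$. Lemma 3.1 then yields $2\rho(1-\delta)a^2\le\gamma\epsilon^2$. We fix $\gamma$ so small that this forces $a\le(1-\eta)\epsilon/40$.

If the step is exceptional, (2.2) gives $a_{k+1}\ge2a$. If $\tau\ge\zeta$, then (2.3) and (3.4) give $a_{k+1}\ge c_0a\sqrt{\zeta/\gamma}\ge2a$. We may thus assume that the step is nonexceptional and $0<\tau<\zeta$. With $a'=(1-\tau)a$,
$$a_{k+1}\ge\frac{G^2+ba'}{G+|b|}.$$

*Case 1: $b\le0$.* The numerator is at least $3G^2/4$, so $|b|\le G^2/(4a')$. Therefore $a_{k+1}\ge3a'/(1+4a'/G)\ge2a$.

*Case 2: $b>0$.* Put $\psi=G/(G+b)$. Then $a_{k+1}\ge a'+(G-a')\psi\ge a'+G\psi/2$. From $b\le G\chi+3\chi^2a$ and (3.4),
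$$\tau a(G+b)\le\tau aG+\sqrt{\gamma\tau}\,G^2+3\gamma G^2\le G^2/4 .$$
Thus $\tau a\le G\psi/4$, and $a_{k+1}\ge a+G\psi/4\ge a$.

It remains to prove the second alternative in (3.3) when $a_{k+1}<(1+\zeta)a$. In that situation $\psi\le4\zeta a/G$. Since $\|d_{k+1}-(G+b)u\|\le2G$, we get
$$\|u_{k+1}-u\|\le4\psi\le16\zeta a/G .$$
Let $h=T-t$ and $h'=h/(1-\rho/2)$. Since $h\le(1-\rho)T$, we have $h'\le(1-\rho/2)T$. Define
$$z=x_{k+1}+hu,\qquad z'=x_{k+1}+h'u_{k+1},\qquad v=x_{k+1}+\frac{2h}{\rho}(u-u_{k+1}).$$
Then $z=(1-\rho/2)z'+(\rho/2)v$.

Because $h\le t/\rho$, we have $\|v-x_{k+1}\|\le\varrho:=32\zeta D/(\rho^2G)$, and $L\varrho\le G$. As long as the segment from $x_{k+1}$ to $v$ stays in $\Theta$, the values of $f$ on it are at most
$$f_{k+1}+2G\varrho=f_{k+1}+64\zeta D/\rho^2<f_{k+1}+\delta D\le f_k .$$
So the segment cannot leave $\Theta$, and this bound holds at $v$.

Suppose that $h'\le T_{k+1}$. Then $f(z')\le f_{k+1}-\delta ah'$, and convexity gives
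$$f(z)\le f_{k+1}-\delta ah+32\zeta D/\rho .$$
Convexity also gives $f_k\ge f_{k+1}+(1-\tau)D$, whence
$$f(z)=f_k-\delta aT\ge f_{k+1}-\delta ah+(1-\tau-\delta)D .$$
Together these imply $1-\delta\le\zeta+32\zeta/\rho$, which is false. Hence $T_{k+1}<h'\le(1-\rho/2)T$. □

**Lemma 3.3.** *Let Assumption 3.1 hold and $\Lambda\ge1$. If $\|g_k\|\ge\epsilon>0$ and $a_k\ge\epsilon\exp(-\Lambda)$ for $i\le k\le j$, then*
$$j-i\le C\Lambda\Big(\Lambda+\frac{L(f_i-f_j)}{\epsilon^2}\Big).$$

*Proof.* Let $\Sigma=\sum_{k=i}^{j-1}E_k\le L(f_i-f_j)/(\delta\epsilon^2)$. A step is of type I if $E_k>\gamma$. It is of type II if $E_k\le\gamma$ and $a_{k+1}\ge(1+\zeta)a_k$. All other steps are of type III. There are at most $\Sigma/\gamma$ steps of type I.

The quantity $\log\min\{1,a_k/\epsilon\}$ lies in $[-\Lambda,0]$. By Lemma 3.2, it falls by at most $CE_k$ at type I, rises by at least $\log(1+\zeta)$ at type II, and does not fall at type III. So there are at most $C(\Lambda+\Sigma)$ steps of type II.

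At a step of type III, Lemma 3.1 gives
$$2(1-\delta)\epsilon\exp(-\Lambda)\le LT_k\le\gamma\epsilon\exp(\Lambda)/\rho,$$
and (3.3) gives $T_{k+1}\le(1-\rho/2)T_k$. A run of consecutive such steps therefore has length at most $C\Lambda$. The runs are separated by steps of the other two types, which proves the bound. □

### 3.1 The rate for uniformly convex functions

We call $f$ uniformly convex with modulus $\mu>0$ if $(g(x)-g(z))^T(x-z)\ge\mu\|x-z\|^2$ for all $x,z$. This implies $\|g_k\|^2\ge2\mu e_k$.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $f$ be uniformly convex with modulus $\mu$, and put $\kappa=L/\mu$. Then the method (2.1) with the Armijo search, truncated or not, satisfies*
$$e_k\le2\exp\Big(-\frac{k}{C\kappa\log2\kappa}\Big)e_0,\qquad k\ge0 .$$

*Proof.* By (3.1), $\chi_k^2\le Lt_k^2/s_k^Ty_k\le\kappa$. So $a_k\ge c_0\|g_k\|/\sqrt\kappa$ for every $k$.

Suppose that $j>i$ and $e_j>e_i/2$. Lemma 3.3 applies with $\epsilon^2=\mu e_i$ and $\Lambda=\log(\sqrt\kappa/c_0)$. It gives $j-i\le C\Lambda(\Lambda+\kappa)\le C\kappa\log2\kappa$. The error is therefore halved within every $C\kappa\log2\kappa$ iterations. □

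**Remark 3.1.** The logarithm disappears if each step also satisfies the curvature condition $g_{k+1}^Td_k\ge\sigma g_k^Td_k$ with a fixed $\sigma<1$. Put $\pi_k=a_k/\|g_k\|$. Then (3.1) and (2.3) give
$$LD_k\ge(1-\sigma)a_k^2\chi_k^2\ge(1-\sigma)c_0^2\|g_k\|^2(\pi_k/\pi_{k+1})^2 .$$
The product of the first $N$ squared ratios is $\pi_N^{-2}\ge1$, so their sum is at least $N$. Hence $e_N\le\exp(-2\delta(1-\sigma)c_0^2N/\kappa)e_0$. Such geometric mean arguments are familiar from the analysis of BFGS [1, 11].

### 3.2 The rate for general convex functions

**Theorem 3.2.** *Let Assumption 3.1 hold and $R=\max_{x\in\Theta}\|x-x^*\|$. Then the method (2.1) with the Armijo search, truncated or not, satisfies*
$$e_N\le C\,\frac{LR^2\log2N}{N},\qquad N\ge1,$$
*and $g_k\to0$.*

*Proof.* Assume $e_N>0$. Put $\epsilon_0=e_N/R$ and $K=LR^2/e_N\ge2$. By convexity, $\|g_k\|\ge e_k/R\ge\epsilon_0$ for $k\le N$.

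Apply Lemma 3.2 with $\epsilon=\epsilon_0$. If $E_k\le\gamma$, then $a_{k+1}\ge a_k$. If $E_k>\gamma$, we use $t_k\le2R$ to get $a_k\ge E_k\epsilon_0/(2K)$, and (3.2) gives $a_{k+1}\ge c_0\gamma\epsilon_0/(4K)$. Since $a_0\ge\epsilon_0$, induction shows that
$$a_k\ge c_0\gamma\epsilon_0/(4K),\qquad k\le N .$$

For each integer $0\le l\le\log_2K$, the indices $k\le N$ with $2^le_N\le e_k<2^{l+1}e_N$ form an interval. Apply Lemma 3.3 to it with $\epsilon=2^l\epsilon_0$ and $\Lambda=\log(4K^2/(c_0\gamma))$. The interval has at most $C\Lambda(\Lambda+2^{-l}K)$ elements. Summing over $l$ gives $N\le CK\log K$, and so $K\ge N/(C\log2N)$.

Finally, $\Theta$ is compact and every cluster point of $\{x_k\}$ is a minimizer. Hence $g_k\to0$. □

## 4. A worst-case example

We now treat the untruncated method (1.3), with $\rho\in(0,1)$ and $\delta<1/2$. The iterates will cross a wide, flat valley again and again. Before each crossing they spend $m\asymp\log\kappa$ short steps approaching a crease, behind which the longer trial steps are rejected.

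Fix $\delta'$ with $\delta<\delta'<\min\{1/2,\delta/\rho\}$. Let $\theta$ be a positive integer power of $\rho$, let $m\ge2$ be an integer, and put
$$\phi=\theta^{2m},\qquad\lambda=\phi^8 .$$
We use the following conventions.

- A quantity is $o(1)$ if $\lim_{\theta\to0}\limsup_{m\to\infty}$ of its modulus is zero, uniformly in the step index and in the parameter $P$ below. We write $A\sim B$ for $A=(1+o(1))B$.
- Constants in $O(\cdot)$ and $\asymp$ may depend on $\theta$, but not on $m$.
- All assertions hold for small $\theta$ and then for all large $m$.
- Points of $\mathbb R^3$ are $x=(X,Y,Z)$, and $Qx=(-X,Y,Z)$.
- We put $[a,b,c]=(a/\phi,\theta b,c)$. The relation $x\approx[a,b,c]$ means $x=[a+o(1),b+o(1),c+o(1)]$.

### 4.1 A cycle of $m+2$ steps

Let $P=(\xi,p,q,\nu,J)$ range over a small closed ball centred at $P^*=(\frac12,-1,\frac12,2,9)$. Put $S=(q+\theta)\phi$ and
$$F_0(x)=\tfrac\lambda2\|x\|^2-\lambda\theta YZ+S\lambda|X|\,\|x\| .$$
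At points with $X\ne0$ within distance $O(1/\phi)$ of $(0,0,1/\lambda)$,
$$\nabla F_0=(S\operatorname{sgn}X,-\theta,1)+O(\phi^7),\qquad\nabla^2F_0=O(\lambda). \tag{4.1}$$
We prescribe gradients and stepsizes, and compute the directions from (2.1). At every step of the cycle $1/\chi_k=o(1)$, so $\omega_k=2+o(1)$.

**Step 0.** Let $H=198\delta'\theta$, $\hat d=[1,p,q]$ and $v=(-\nu\phi,\ J/\theta,\ \lambda(H-\nu\xi))$. Set
$$x_0=(-\xi/\phi,0,1/\lambda),\quad d_0=9\theta^{-2}\hat d,\quad g_0=\nabla F_0(x_0)+v,\quad\alpha_0=\theta^3,\quad g_1=\nabla F_0(x_1).$$
Note that $v^Tx_0=H$. With $V=\nu-Jp$, (4.1) gives
$$\hat d^Ty_0\sim V,\qquad g_1^T\hat d\sim-\theta,\qquad g_1^Ty_0\sim J,\qquad\|y_0\|\sim J/\theta .$$
Therefore $d_1=-g_1+B\hat d$ with $B\sim2J^2/(V^2\theta)$, and
$$\|d_1\|\sim B/\phi,\qquad u_1/\phi\approx[1,p,q],\qquad a_1\sim\Big(1+\frac{V^2}{2J^2}\Big)\theta\phi . \tag{4.2}$$
At $P^*$ we have $V=11$ and $2J^2/V^2=162/121$.

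**Steps $1,\dots,m$.** Define a vector $w$ by $w_Y=-1$, $w^Tx_1=0$ and $w^Tu_1=\phi^2$. Then
$$w=\big((p+o(1))\theta\phi,\ -1,\ O(\lambda)\big),\qquad w^Tg_1\sim\theta .$$
Let $F_1=F_0+\frac12(w^Tx)^2$, so that $g_1=\nabla F_1(x_1)$. Take $\alpha_1=\phi\theta^2$. For $2\le k\le m$ take $g_k=\nabla F_1(x_k)$ and $\alpha_k=\phi^3\theta^{k-1}$. We claim that for $1\le k\le m$,
$$\|u_k-u_1\|\le\phi^{5/2},\qquad\theta^k\le t_k\le4\theta^k . \tag{4.3}$$

For $k=1$ this follows from (4.2). Suppose that it holds up to some $k<m$. For $i\le k$ we have $y_i=t_i\big((w^Tu_i)w+O(\lambda)\big)$. Thus
$$\|y_k\|\sim t_k\phi^2,\qquad u_k^Ty_k\sim t_k\phi^4,\qquad g_{k+1}=g_1+O(\phi^2),\qquad a_k\sim-g_{k+1}^Tu_k\sim a_1 . \tag{4.4}$$
By (2.1), $\|d_{k+1}\|\sim b_k\sim2a_1\phi^{-4}$. It follows that $t_{k+1}\sim(2+V^2/J^2)\theta^{k+1}$ and $\|u_{k+1}-u_k\|=O(\phi^3)$. Since $2+121/81<4$ and $m\phi^{1/2}\to0$, the induction is complete.

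The last short step ends just inside the crease. Put $\Delta=t_m\phi^2\sqrt{2a_1\phi}$. Define $A\sim\xi/\phi$ and $g_{m+1}$ by
$$X_{m+1}+A\lambda\|x_{m+1}\|=\Delta,\qquad g_{m+1}=\nabla\Big(F_1+\tfrac12(X+A\lambda\|x\|)^2\Big)(x_{m+1}).$$
The extra term in this gradient is $\Delta\big((1,0,0)+O(\phi^7)\big)$. So (4.4) also holds for $k=m$, except that now $u_m^Ty_m\sim\Delta$. Hence $\chi_m\sim(2a_1\phi)^{-1/2}$. Since $g_{m+1}^Ty_m\sim\theta\|y_m\|$, we obtain $b_m\sim\theta\chi_m+2\chi_m^2a_1\sim1/\phi$. Consequently
$$d_{m+1}\approx[1,\ p+1,\ q-1]. \tag{4.5}$$

**Step $m+1$.** Take $\alpha_{m+1}=1$, so that $x_{m+2}-x_0\approx[1,p+1,q-1]$. Define $r=\lambda Z_{m+2}$ and $g_{m+2}=rQg_0$. With $W=2q-1+\nu+J(p+1)$, we find
$$g_{m+1}^Td_{m+1}\sim-1,\qquad g_{m+2}^Td_{m+1}\sim W,\qquad g_{m+2}^Ty_{m+1}\sim\|y_{m+1}\|^2\sim J^2/\theta^2 . \tag{4.6}$$
Thus $\beta_{m+1}\sim-M/\theta^2$, where $M=J^2(W-1)/(W+1)^2$, and
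$$\theta^2d_{m+2}\approx[-M,\ -J-M(p+1),\ M(1-q)].$$

**Lemma 4.1.** *There is $P=P^*+o(1)$ such that $x_{m+2}=rQx_0$ and $d_{m+2}=rQd_0$. For this $P$, $1-r\sim\lambda/2$.*

*Proof.* The last coordinate of $x_{m+2}-rQx_0$ vanishes by the definition of $r$. Its other two bracket coordinates, and the three bracket coordinates of $\theta^2(d_{m+2}-rQd_0)$, define a continuous map $\widetilde\Phi(P)\in\mathbb R^5$. We have shown that $\widetilde\Phi=\Phi+o(1)$, where
$$\Phi(P)=\big(1-2\xi,\ \ p+1,\ \ 9-M,\ \ -J-M(p+1)-9p,\ \ M(1-q)-9q\big).$$
At $P^*$ we have $W=2$ and $M=9$, so $\Phi(P^*)=0$.

The Jacobian $\Phi'(P^*)$ is invertible. Indeed, on its kernel the first three components force the variations of $\xi,p,M$ to vanish. The last two then do the same for $J$ and $q$. Finally, $\partial M/\partial\nu=3\ne0$.

Brouwer's theorem, applied to $P\mapsto P-\Phi'(P^*)^{-1}\widetilde\Phi(P)$ on a small ball about $P^*$, gives a zero of $\widetilde\Phi$ at distance $o(1)$ from $P^*$. The estimate for $r$ follows from $r=1+\lambda(q-1+o(1))$. □

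We fix this $P$ and continue the sequence by
$$(x_{k+m+2},\,g_{k+m+2},\,d_{k+m+2})=(rQx_k,\,rQg_k,\,rQd_k),\qquad\alpha_{k+m+2}=\alpha_k .$$
The modified HS update is unchanged by scaling and reflection, so it holds at every step.

### 4.2 The objective function

Let $\Psi$ be the even $C^1$ function that equals $S|z|$ for $|z|\ge A$, equals $S|z|+\frac12(A-|z|)^2$ for $A-S\le|z|\le A$, and is constant for $|z|\le A-S$. Set $F(0)=0$ and
$$F(x)=\tfrac\lambda2\|x\|^2-\lambda\theta YZ+\lambda^2\|x\|^2\Psi\Big(\frac{X}{\lambda\|x\|}\Big)+\sum_{i=0}^1\Big(\frac{(v^TQ^ix)_+^2}{2H}+\frac{(w^TQ^ix)_+^2}{2}\Big).$$
The three pieces of $\Psi$ define the *outer region*, the *crease* and the *inner region*.

Call a step *maximal* if $\alpha_k$ satisfies (1.1) and $\alpha_k/\rho$ does not. For a convex function, $f(x_k+s_k/\rho)\ge f_{k+1}+(1/\rho-1)g_{k+1}^Ts_k$. By the choice of $\delta'$, a step is therefore maximal whenever
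$$f_k-f_{k+1}\sim\delta'D_k\qquad\text{and}\qquad g_{k+1}^Ts_k\ge-o(1)D_k . \tag{4.7}$$

**Lemma 4.2.** *The function $F$ is uniformly convex with modulus $\lambda/2$, and its gradient has a Lipschitz constant $L_0\ge2$ independent of $m$. For all $k\ge0$, $\nabla F(x_k)=g_k$ and step $k$ is maximal.*

*Proof.* The function $F$ is $C^1$ and piecewise $C^2$. In the outer region the term containing $\Psi$ equals $S\lambda|X|\|x\|$, whose Hessian is $O(\phi\lambda)$. In the crease one adds $\frac12(A\lambda\|x\|-|X|)^2$, whose Hessian there is positive semidefinite and $O(1)$. In the inner region the Hessian of the term is $O(\lambda^2)$. The four squared positive parts are convex, with Hessians $O(1)$. This proves the first assertion.

Since $F(rQx)=r^2F(x)$, it suffices to check one cycle.

*Gradients.* The function $X+A\lambda\|x\|$ increases at rate $1+o(1)$ along $u_0,\dots,u_m$. Its value $\Delta$ at $x_{m+1}$ is much smaller than both $t_m$ and $S$. So $x_0,\dots,x_m$ lie in the outer region, and $x_{m+1}$ lies in the crease.

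We have $v^Tx_0=H$, while $v^Tx_k\sim(198\delta'-99)\theta<0$ for $1\le k\le m+1$. For these $k$ we also have $0\le w^Tx_k=O(\phi^2)$. Next, $Bw^T\hat d=w^Td_1+w^Tg_1>0$, so $w^Tx_0<0$. Finally, for $0\le k\le m+1$,
$$v^T(Qx_k-x_k)\sim-2,\qquad w^T(Qx_k-x_k)\sim-\theta ,$$
so the two reflected terms are inactive. Hence $\nabla F(x_k)=g_k$.

*Step 0.* Here $D_0\sim99\theta$, $g_1^Ts_0\sim-9\theta^2$, and $F(x_0)-F(x_1)\sim H/2=99\delta'\theta$. So (4.7) holds.

*Steps $1\le k\le m$.* By convexity and (4.4), $F(x_k)-F(x_{k+1})\ge-g_{k+1}^Ts_k\sim D_k$. The step is therefore accepted.

By (4.3), $\sum_{i=k}^mt_i\sim t_k\ge\sqrt\phi$, and the crease has width $O(\phi)$. The ray from $x_k$ along $u_k$ thus enters the inner region at distance $(1+o(1))t_k$. Before that point the slope of $F$ is at least $-a_k=-o(1)\phi$. After it, up to distance $t_k/\rho$, the slope is at least $(\frac12+o(1))\phi$. To see this, use (4.2) and (4.3), and note that the four squared positive parts do not decrease along the ray. Hence $F(x_k+s_k/\rho)>F(x_k)$.

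*Step $m+1$.* We have $F(x_0)-F(x_{m+2})=(1-r^2)F(x_0)\sim\frac12$ and $F(x_0)-F(x_{m+1})=o(1)$. Since $D_{m+1}\sim1$ and $\delta<\frac12$, the step is accepted.

Also $g_{m+2}^Td_{m+1}>0$ and $v^TQd_{m+1}\sim2$. The function $F-(v^TQx)_+^2/(2H)$ is convex, so
$$F(x_{m+1}+s_{m+1}/\rho)\ge F(x_{m+2})+\frac{(2+o(1))(1/\rho-1)^2}{H}.$$
This exceeds $F(x_{m+1})$ because $H=o(1)$. □

### 4.3 The standard start and the lower bound

The cycle does not begin with a steepest descent direction, so we attach two initial steps. We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. Let $0\le\mu<L$. Triples $(x_i,g_i,f_i)$ are the data of a function with convexity modulus $\mu$ and $L$-Lipschitz gradient if and only if, for all $i,j$,
$$\Gamma(x_i,x_j):=f_i-f_j-g_j^T(x_i-x_j)\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)} . \tag{4.8}$$
The statement for countable families follows from the finite case by the Arzelà–Ascoli theorem.

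**Lemma 4.3.** *There are a function $f$, with convexity modulus $\lambda/8$ and $L_0$-Lipschitz gradient, and points $x',x''$ such that $x',x'',x_{m+2},x_{m+3},\dots$ is a run of the modified HS method with first direction $-\nabla f(x')$. All its steps are maximal, and all stepsizes are integer powers of $\rho$ not exceeding $\phi^{-3}$. Moreover $\min f=0$, $f(x')\le2F(x_{m+2})$, and $f(x_k)=F(x_k)$ for $k\ge m+2$.*

*Proof.* Write $\bar x=x_{m+2}$, $\bar g=g_{m+2}$, $\bar d=d_{m+1}$ and $\bar y=y_{m+1}$. By (4.1), (4.5) and (4.6),
$$\bar d\approx[1,0,-\tfrac12],\qquad\bar d^T\bar y\sim3,\qquad\|\bar y\|\asymp1,\qquad\bar y_Z=O(\phi^7).$$
Define
$$g''=\bar g-\phi^{-3}\bar y,\qquad d''=\frac{\|g''\|^2}{|g''^T\bar d|}\,\bar d,\qquad d'=-g'=\frac{\|g''\|^2}{\|g''+d''\|^2}\,(g''+d'').$$
Then $g''^Td'=0$, and (1.2) turns $d'$ into $d''$. The vectors $d''$ and $\bar g-g''$ are positive multiples of $\bar d$ and $\bar y$. So the next direction is $d_{m+2}$.

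Put $x''=\bar x-\phi^{-1}d''$ and $x'=x''-\phi^{-3}d'$. Let $D''=\phi^{-1}\|g''\|^2$ and $D'=\phi^{-3}\|g'\|^2$, and assign the values
$$f''=F(\bar x)+\delta'D'',\qquad f'=f''+\delta'D' .$$
The definitions give
$$\|g''\|\asymp\phi^{-3},\quad\|g'\|\asymp\phi^{-2},\quad0<g'_Z\asymp\phi^{-1},\quad D'\asymp D''\asymp\phi^{-7},\quad\|x'-\bar x\|+\|x''-\bar x\|=O(\phi^{-5}).$$
Using $g'^Td''=-\|g''\|^2$, we compute
$$\begin{aligned}
\Gamma(x',x'')&=\delta'D', & \Gamma(x'',x')&=(1-\delta')D',\\
\Gamma(x'',\bar x)&=\delta'D''+O(\phi^{-5}), & \Gamma(\bar x,x'')&=(1-\delta')D'',\\
\Gamma(x',\bar x)&=\delta'(D'+D'')+O(\phi^{-5}), & \Gamma(\bar x,x')&=(1-\delta')(D'+D'').
\end{aligned}$$
All six numbers are positive and of order $\phi^{-7}$.

Let $\mathcal S$ consist of the points $x_k$ and $x_k+s_k/\rho$ for $k\ge m+2$, with the values and gradients of $F$. For $z\in\mathcal S$, the first two coordinates of $z$ and the gradient $\nabla F(z)$ are $O(1/\phi)$. The last coordinate of $z$ lies between $0$ and $Z_{m+2}+O(1/\phi)$.

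Let $(\tilde x,\tilde g)$ be $(x',g')$ or $(x'',g'')$. Then
$$\begin{aligned}
\Gamma(\tilde x,z)&=\Gamma(\tilde x,\bar x)+\Gamma(\bar x,z)+(\bar g-\nabla F(z))^T(\tilde x-\bar x),\\
\Gamma(z,\tilde x)&=\Gamma(z,\bar x)+\Gamma(\bar x,\tilde x)+(\bar g-\tilde g)^T(z-\bar x).
\end{aligned}$$
The last term of the first line is $O(\phi^{-6})$. The last term of the second line is at least $-O(\phi^{-4})$. For its $Z$-part we use $g'_Z>\bar g_Z$ and $g''_Z-\bar g_Z=O(\phi^4)$. By Lemma 4.2, both $\Gamma(\bar x,z)$ and $\Gamma(z,\bar x)$ are at least
$$\tfrac\lambda4\|z-\bar x\|^2\ge\tfrac\lambda8\|z-\tilde x\|^2-O(\phi^{-2}).$$

Thus every pair of distinct points involving $x'$ or $x''$ satisfies $\Gamma(x_i,x_j)\ge\frac\lambda8\|x_i-x_j\|^2+c\,\phi^{-7}$, with $c>0$ independent of $m$. For such pairs $\|g_i-g_j\|^2=O(\phi^{-6})$. So (4.8) holds for them with $\mu=\lambda/8$ and $L=L_0$. It holds within $\mathcal S$ by Lemma 4.2.

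Let $f$ be an interpolant. Its first two steps are maximal by (4.7). The later steps are maximal because $f=F$ on $\mathcal S$. Since $x_k$, $g_k$ and $F(x_k)$ tend to zero, $\min f=0$. Finally, $F(\bar x)\sim\frac12\phi^{-8}$ and $f'-F(\bar x)=O(\phi^{-7})$. □

**Theorem 4.1.** *Let $\rho\in(0,1)$ and $\delta\in(0,1/2)$. There is $C=C(\delta,\rho)$ such that the following holds whenever $\mu\ge1$ and $\kappa=L/\mu\ge C$. There are a function on $\mathbb R^3$, uniformly convex with modulus $\mu$ and with $L$-Lipschitz gradient, and a starting point, for which the untruncated method (1.3) with the Armijo search satisfies*
$$e_k\ge\frac14\exp\Big(-\frac{Ck}{\kappa\log\kappa}\Big)e_0>0\qquad\text{for all }k\ge0 .$$

*Proof.* Fix a sufficiently small $\theta$, which also fixes $L_0$. Let $m$ be the largest integer with $8L_0/(\rho\lambda)\le\kappa$. Then $\lambda\asymp1/\kappa$ and $m\asymp\log\kappa$.

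Multiply the function of Lemma 4.3 by the power $K$ of $1/\rho$ for which $\mu\le K\lambda/8<\mu/\rho$. The result has modulus at least $\mu$ and Lipschitz constant $KL_0\le L$. The iterates are unchanged if the stepsizes are divided by $K$. As $K\ge\phi^{-8}$, the new stepsizes lie in $\{\rho,\rho^2,\dots\}$. They are maximal, so by convexity they are exactly the stepsizes that the Armijo search returns.

The first two steps reduce the error by a factor of at most $2$. Each later group of $m+2$ steps multiplies it by $r^2\ge\exp(-2\lambda)$. The errors are monotone, so $e_k\ge\frac14\exp(-2\lambda k/m)e_0$. □

**Corollary 4.1.** *Let $\rho\in(0,1)$ and $\delta\in(0,1/2)$. For every large $N$ there is a problem on $\mathbb R^3$ satisfying Assumption 3.1 on which the untruncated method (1.3) with the Armijo search has $e_N\ge LR^2\log N/(CN)>0$.*

*Proof.* Take $\mu=1$ and $L=N/\log N$ in Theorem 4.1. Then $e_N\ge e_0/C$, and uniform convexity gives $e_0\ge R^2/2$. □

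The construction used only that $\omega_k$ is a continuous function of $\chi_k$ with limit $2$ at infinity. Both lower bounds therefore also hold for the untruncated Hager–Zhang method.

## 5. Conclusion

For an Armijo constant below $1/2$, the untruncated modified HS method needs, in the worst case, $\Theta(\kappa\log\kappa\,\log(1/\varepsilon))$ iterations to reach a small relative error $\varepsilon$ on smooth uniformly convex functions with $L\ge1$ and large $\kappa$. On smooth convex functions with bounded level sets, its worst-case error after $k$ iterations is $\Theta(LR^2\log k/k)$. By Remark 3.1, the factor $\log\kappa$ is the cost of omitting the curvature condition. The upper bounds hold for all $\delta\in(0,1)$ and also under the truncation (1.4). Our example uses negative values of $\beta_k$, and we do not know whether the logarithm is necessary for the truncated method or for $\delta\ge1/2$.
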